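# Paid Labeler Selection under Simple Majority Voting: Quasi-Polynomial Approximation, and No FPTAS under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to hire independent labelers, each with an accuracy and a price, when their binary labels are combined by simple majority vote. With equal prices the best set is found by sorting. We show that with unequal prices there is no fully polynomial-time approximation scheme (FPTAS), assuming the randomized Exponential Time Hypothesis (ETH). Specifically, for no $\gamma>0$ can additive error $\varepsilon$ be attained in time $\exp(\log^{3/2-\gamma}(1/\varepsilon))$ times a polynomial in the input length. This holds both for accuracy minus cost and for accuracy under a budget. A factor $\exp(O(\log^2(1/\varepsilon)))$ suffices, so the dependence on $\varepsilon$ is quasi-polynomial. The same bounds hold for the chance-constrained knapsack problem with Bernoulli sizes.

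Under the same hypothesis, no polynomial-time online learner with $M$ labelers and $T$ tasks has worst-case regret $\mathrm{poly}(M)\,T^{1-c}$ in accuracy minus cost, for any $c>0$. Yet under a standard assumption on crowd quality, exhaustive search attains regret $\mathrm{poly}(M)\,\tilde O(T^{2/3})$ without ground truth. In our hard instances the affordable labelers are barely better than chance, and their accuracies encode a satisfiability problem through a code over cyclotomic integers.

**Keywords:** Crowd-sourcing, jury selection, online learning, hardness of approximation

## 1. INTRODUCTION

A user of a crowd-sourcing system pays several labelers for each task and commonly takes the majority answer. Labelers differ in both accuracy and price, so she must decide whom to hire. When the accuracies are unknown and no label can be verified, she must also learn them along the way.

Liu and Liu [14] formulated this as an online learning problem. They showed that the most accurate set consists of an odd number of top labelers, so the optimization inside their learner is a linear search. They also remarked that the combined objective of accuracy minus cost can be analyzed similarly. With prices, however, the best set need not consist of top labelers. This paper asks whether any efficient procedure can replace the linear search.

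There is good reason to expect one. The accuracy of a given set is computable in polynomial time. It depends only on the distribution of a sum of indicators, and a budget adds just one knapsack constraint. One would therefore expect an FPTAS, and with it an efficient learner whose average regret decays polynomially. We show that, under randomized ETH, neither exists.

Within crowd-sourcing, the budgeted problem was introduced as *jury selection* by Cao et al. [2], who argue that it is NP-hard and give a heuristic. Zheng et al. [18] study Bayesian voting, and Li and Liu [12] select workers by optimizing a bound on the error. Hardness of exact optimization leaves the question of an FPTAS open, as the ordinary knapsack problem shows.

Within stochastic optimization, the closest problem is the chance-constrained knapsack [11, 13]. For Bernoulli sizes, De [5] gave a "nearly" fully polynomial scheme whose dependence on the error is $(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$. It builds on the moment matching of Daskalakis and Papadimitriou [4]. Diakonikolas, Kane and Stewart [7] showed that covers for sums of indicators must have quasi-polynomial size. That limits algorithms which enumerate a cover, but not other algorithms. Matching several power sums exactly is NP-hard [9], but the reduction uses exponentially large numbers and so does not exclude an FPTAS.

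Our lower bound applies to all algorithms, and to our knowledge it is the first to exclude an FPTAS for these problems. It borrows two familiar ideas: conjugate syndromes from BCH codes [15], and the embedding of a formula in a routing network [16, 17]. The new steps are to obtain such a network from congruences between roots of unity, and to make the accuracy of a majority vote test those congruences.

Our contributions are as follows.

1. Under randomized ETH, we prove an $\exp(\log^{3/2-\gamma}(1/\varepsilon))$ lower bound for paid labeler selection and for Bernoulli knapsack (Theorem 3). This is the main result.
2. We give a scheme for the same problems with dependence $\exp(O(\log^2(1/\varepsilon)))$ (Theorem 1). It combines known tools.
3. We bound the regret of polynomial-time learners from both sides. Up to factors polynomial in $M$, regret $T\exp(-\sqrt{\log T})$ is attainable without ground truth under the crowd-quality assumption of [14], with $M\ge3$ (Theorem 2). Regret $T\exp(-\log^{2/3+\gamma}T)$ is unattainable under randomized ETH (Theorem 4).

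Section 2 sets up the problem. Section 3 gives the algorithms, Section 4 gives the lower bounds, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

### 2.1 The crowd-sourcing model

There are $M$ labelers. Labeler $i$ charges a known price $c_i\in[0,1]$. She reports a label $L_i\in\{-1,1\}$ that is correct with probability $p_i$, independently across labelers and tasks. Write $\theta_i=2p_i-1$.

For a set $S$, let $X_S$ be the number of correct labels. The accuracy, cost and net value of $S$ are

$$U(S)=P(X_S>|S|/2)+\tfrac12P(X_S=|S|/2),\qquad C(S)=\sum_{i\in S}c_i,\qquad V(S)=U(S)-C(S).$$

An online learner hires a set $S_t$ for task $t$ and sees only the labels it buys. Its regret is

$$R(T)=T\max_SV(S)-E\sum_{t=1}^TV(S_t).$$

The learner is *efficient* if its total running time is polynomial in $T$ and the input length. All logarithms are natural.

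### 2.2 Off-line selection of labelers

With known rational parameters, we consider three problems with error $\varepsilon\in(0,1/2)$.

- **Net value.** Find $S$ with $V(S)\ge\max V-\varepsilon$.
- **Jury selection.** Given a budget $B$, find a set of cost at most $B$ whose accuracy is within $\varepsilon$ of the best such set.
- **Bernoulli knapsack** [5]. Items have positive profits and independent $\{0,1\}$-valued sizes. Given a capacity and a risk level $P_0$, let OPT be the largest profit of a set that overflows with probability at most $P_0$. Find a set with overflow probability at most $P_0+\varepsilon$ and profit at least $(1-\varepsilon)\mathrm{OPT}$.

We write $|I|$ for the input length.

### 2.3 Assumptions and known facts

For learning without ground truth we use the crowd-quality assumption of [14], with at least three labelers:

$$M\ge3,\qquad \bar p:=\frac1M\sum_ip_i>\frac12,\qquad M>\frac{\log2}{2(\bar p-1/2)^2}.\tag{1}$$

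*Randomized ETH* [6] states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $2^{cN}$. Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs at most three times. Its *size* is its number of variables plus clauses. By sparsification [10] and the usual copying of variables, randomized ETH excludes time $2^{o(N)}$ for sparse formulas of size $N$.

The algorithms use two published results, in which $d_{TV}$ denotes total variation distance.

**Fact 1** [8]. A sum of $s$ independent indicators whose means $p_i$ have average $a\in(0,1)$ is within distance $\sum_i(p_i-a)^2/((s+1)a(1-a))$ of $\mathrm{Bin}(s,a)$.

**Fact 2** [7]. The distributions of sums of $M$ independent indicators have an $\varepsilon$-cover in $d_{TV}$ of size $M(1/\varepsilon)^{O(\log(1/\varepsilon))}$.

## 3. LEARNING A NEAR-OPTIMAL SELECTION

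### 3.1 The algorithms

The off-line procedure is a dynamic program that discards near-duplicate distributions. The online procedure first estimates accuracies from triples of labelers, as in [1].

> **SELECT($\varepsilon$)**
>
> 1. Round each $p_i$ to a multiple of $1/\lceil M/\varepsilon\rceil$. Let $J=\lceil\varepsilon^{-2}\rceil$. Put each labeler in one class $g$ with $p_i\in[(g-1)/J,\,g/J]$.
> 2. Within each class $g$, use the knapsack recursion to find a cheapest subset for every attainable pair $(|S|,\sum_{i\in S}p_i)$. Call this family $\mathcal T_g$.
> 3. Set $\mathcal F_0=\{\emptyset\}$. For $g=1,\dots,J$, scan all unions of a member of $\mathcal F_{g-1}$ and a member of $\mathcal T_g$, cheapest first. Add a union $S$ to $\mathcal F_g$ unless some $S'\in\mathcal F_g$ has $|S'|=|S|$ and $d_{TV}(X_S,X_{S'})\le\varepsilon/J$.
> 4. Return $\mathcal F_J$.
>
> **LEARN**
>
> 1. Hire everyone for $\lceil T^{2/3}\rceil$ tasks. For $i\ne j$, let $K_{ij}$ be the average of $L_iL_j$.
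> 2. For each $i$, choose distinct $a,b\ne i$ maximizing $|K_{ab}|$, and set $K_{ii}=K_{ia}K_{ib}/K_{ab}$.
> 3. Estimate $\theta_i$ by $\sum_jK_{ij}\big/\sqrt{\sum_{a,b}K_{ab}}$, clipped to $[-1,1]$ and rounded to precision $1/(MT)$. Use 0 if this is undefined.
> 4. Run SELECT($e^{-\sqrt{\log T}}$) on the estimates. For all remaining tasks, hire the returned set of largest estimated net value.

*Figure 1: Description of SELECT and LEARN.*

### 3.2 Main results

**THEOREM 1.** *SELECT runs in time $\mathrm{poly}(|I|)\exp(O(\log^2(1/\varepsilon)))$, for prices of either sign. For every $S$, its output contains a set $S'$ with*

$$|S'|=|S|,\qquad C(S')\le C(S),\qquad d_{TV}(X_S,X_{S'})=O(\varepsilon).$$

*Hence all three problems of Section 2.2 can be solved within this time bound.*

**THEOREM 2.** *LEARN is efficient, and under (1) its regret is*

$$R(T)=O\Big(M^5T^{2/3}\sqrt{\log(MT)}+Te^{-\sqrt{\log T}}\Big).$$

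*If exhaustive search replaces SELECT, the second term disappears.*

The second term is thus purely computational. We show next that a term of this kind cannot be avoided.

## 4. THE LIMITS OF EFFICIENT SELECTION

### 4.1 Main results

**THEOREM 3.** *Assume randomized ETH, and let $\gamma>0$. None of the three problems of Section 2.2 has a bounded-error algorithm with running time*

$$\mathrm{poly}(|I|)\cdot\exp\big(\log^{3/2-\gamma}(1/\varepsilon)\big).$$

*In particular, none has an FPTAS. For the first two problems this holds even when (1) is satisfied and every $p_i>1/2$.*

**THEOREM 4.** *Assume randomized ETH, and let $\gamma,d>0$. No efficient learner guarantees*

$$R(T)\le M^d\,T\exp\big(-\log^{2/3+\gamma}T\big)$$

*for all $T$ and all instances satisfying (1), even if it is told the accuracies.*

The idea is as follows. Majority accuracy is a function of the power sums of the labelers' accuracies, and prices can cancel its linear part. Near chance level, the remaining quadratic part penalizes a change in the odd power sums but rewards a change in the even ones. We arrange that an even power sum can change only if a more influential odd one changes too. A near-optimal set must then satisfy many equations at once. With $O(n^2\log n)$ bits of precision, these equations encode a formula of size nearly $n^3$.

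### 4.2 Analysis

Fix a small constant $\delta\le1/20$ with $1/\delta$ an integer. Implied constants may depend on $\delta$, and $n$ is always taken large enough. Let

$$n=2^r-1,\qquad k=(n-1)/2,\qquad \zeta=e^{2\pi\mathrm i/n}.$$

Let $\sigma$ be the automorphism $\zeta\mapsto\zeta^2$ of $\mathbb Z[\zeta]$. Let $\mathcal O$ be the subring of real elements fixed by $\sigma$. Write $|z|_*$ for the largest absolute value of a conjugate of $z$. The norm of a nonzero algebraic integer has absolute value at least one, so

$$z\in\mathbb Z[\zeta]\setminus\{0\},\quad |z|_*\le n^7\quad\Longrightarrow\quad|z|\ge n^{-7n}.\tag{2}$$

**Step 1: From a formula to lists.** Consider lists $\mathcal A_1,\dots,\mathcal A_k\subseteq\mathcal O^\Lambda$. We call the coordinates $\ell=0,\dots,\Lambda-1$ *layers*. A *selection* $b$ picks one vector $b(j)\in\mathcal A_j$ for each $j$. Extend it to $\mathbb Z_n$ by $b(0)=0$ and $b(-j)=-b(j)$, and put

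$$\hat b_\ell(\alpha)=\sum_{j\in\mathbb Z_n}b_\ell(j)\zeta^{j\alpha}.$$

The selection is *$t$-balanced* if $\hat b_\ell(\alpha)=0$ for all $\ell$ and all $1\le\alpha\le t$. Since $\sigma$ fixes $\mathcal O$,

$$\hat b_\ell(2\alpha)=\sigma\big(\hat b_\ell(\alpha)\big).\tag{3}$$

**LEMMA 1.** *There is a constant $r_0$ such that the following holds for all large multiples $r$ of $r_0$. Given a sparse formula of size $N\le n^{3-12\delta}$, a randomized algorithm runs in time $2^{O(n^2)}$ and reports failure with probability $o(1)$. Otherwise it outputs an integer $2\le\Lambda\le2n^{1-3\delta}$ and lists whose entries satisfy $|\cdot|_*\le n^6$, such that:*

*(a) if the formula is satisfiable, some selection is $3\Lambda$-balanced;*

*(b) if some selection is $\Lambda$-balanced, the formula is satisfiable.*

**Step 2: From lists to a crowd.** Set

$$u=n^{-n},\qquad\eta=u^{100},\qquad\lambda=\eta^n.$$

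Each labeler has a *type* $j\in\{0,\dots,k\}$ and an *angle* $\vartheta$. Her accuracy is given by $\theta=u+x$, where $x=\eta\cos\vartheta$. There are $k+1$ labelers of type 0, all with angle 0. For each $j\ge1$ and each $v\in\mathcal A_j$ there is one labeler of type $j$, with angle

$$\vartheta=\frac{2\pi j}n+\lambda\sum_{\ell<\Lambda}\eta^\ell v_\ell .$$

A set *encodes a selection* if it consists of all labelers of type 0 and one labeler of each other type. Such a set has size $n$.

For comparison, we use a fictitious *reference set* with $k+1$ angles equal to 0 and the angles $2\pi j/n$ for $1\le j\le k$. Stars mark its parameters. Let $P^*(z)=\prod_i(1+x_i^*z)$.

For sets of size $n$, the quantity $2U(S)-1$ is a symmetric multi-affine function of the $x_i$. Hence

$$2U(S)-1=\mathcal L\Big(\prod_{i\in S}(1+x_iz)\Big)\tag{4}$$

for a linear functional $\mathcal L$ on power series, with $\mathcal L(z^a)=0$ for $a>n$.

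Let $\rho_s$ be the mean absolute value of a sum of $s$ independent uniform signs. Put $d_s=\rho_s/(s+1)$ and $\beta=(d_{n-2}+d_n)/4$. A labeler with parameter $x$ has price

$$c(x)=\frac{u\beta+\psi(x)}2,\qquad\text{where }\ \psi(x)=\mathcal L\big(P^*(z)\log(1+xz)\big).\tag{5}$$

Let $V_0$ be the net value of the reference set under these prices.

**Step 3: Sets of high value are balanced selections.** The first lemma fixes the size.

**LEMMA 2.** *All prices lie in $[u/(6n),\,u]$. If $|S|\ne n$, then $V(S)\le V_0-u/n^3$.*

For $|S|=n$, define

$$\Delta_\alpha=\sum_{i\in S}\cos(\alpha\vartheta_i)-\sum_i\cos(\alpha\vartheta^*_i).$$

Call an index $\alpha\in\{1,\dots,n\}$ *good* if it is odd and at most $k$, and *bad* otherwise. Let $G$ and $H$ be the maxima of $\eta^\alpha|\Delta_\alpha|$ over good and bad indices, respectively.

**LEMMA 3.** *Let $|S|=n$. Then $|V(S)-V_0|\le n^2\max(G,H)^2$. If $H\le\eta^{1/2}G$, then $V(S)\le V_0-\eta G^2$.*

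**LEMMA 4.** *Let $|S|=n$.*

*(a) If $S$ encodes a $3\Lambda$-balanced selection, then $\max(G,H)\le\lambda\eta^{3\Lambda+1/2}$.*

*(b) If $S$ does not encode a $\Lambda$-balanced selection, then $H\le\eta^{1/2}G$ and $G\ge\lambda\eta^{2\Lambda+1/2}$.*

**Step 4: Proofs of Theorems 3 and 4.** Put $\varepsilon=\lambda^2\eta^{4\Lambda+3}$. Then

$$\log(1/\varepsilon)=O(n^2\log n),\qquad M=2^{O(n^2)}.$$

By Lemmas 2–4, a set encoding a $3\Lambda$-balanced selection has value at least $V_0-\varepsilon$. A set that does not encode a $\Lambda$-balanced selection has value at most $V_0-\varepsilon/\eta$.

Compute all accuracies and prices as dyadic rationals to within $\varepsilon/(2M)$. This changes every value by at most $\varepsilon$. To satisfy (1), add equally many labelers with accuracy $7/8$ and price 1. Any set containing one of them has value at most 0, whereas the empty set has value $1/2$. Since $1/\eta\gg n$, Lemma 1(a) gives:

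> $(\ast)$ If the formula is satisfiable, every set whose value is within $2n\varepsilon$ of the optimum encodes a $\Lambda$-balanced selection.

Balance can be checked exactly, and by Lemma 1(b) it certifies satisfiability. So it suffices to produce a collection of sets that contains such a near-optimal set whenever the formula is satisfiable. Let $S^\circ$ maximize $V$.

*Net value.* One call to the algorithm suffices.

*Jury selection.* Call the algorithm for each budget in $\varepsilon\mathbb Z\cap[0,1]$. When the budget is $C(S^\circ)$ rounded up, the output is within $2\varepsilon$ of the optimal value.

*Bernoulli knapsack.* Omit the labelers of price 1. Give item $i$ size $\mathrm{Bernoulli}(1-p_i)$ and profit $1-c_i$, and let the capacity be $k$. A set of size $n$ overflows with probability $1-U(S)<1/2$. By comparison with $\mathrm{Bin}(n+1,1/2)$, a larger set overflows with probability at least

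$$\frac12+\frac1{2(n+2)}-(n+1)u>\frac12+2\varepsilon .$$

Try every risk level in $\varepsilon\mathbb Z\cap(0,1]$, and consider the call with $1-U(S^\circ)$ rounded up. Its output $S$ has at most $n$ items, and its profit is at least $(1-\varepsilon)(n-C(S^\circ))>n-1$. Thus $|S|=n$, $C(S)\le C(S^\circ)+n\varepsilon$ and $U(S)\ge U(S^\circ)-2\varepsilon$. So $(\ast)$ applies.

For Theorem 3, we may assume $\gamma<1$. Choose $\delta<\gamma/12$. Given $N$, take the least admissible $r$, so that $N=\Theta(n^{3-12\delta})$. The assumed algorithm would then decide satisfiability in time

$$\exp\big(O(n^2\log n)+O(n^2\log n)^{3/2-\gamma}\big)=\exp\big(O(n^{3-\gamma})\big)=2^{o(N)}.$$

This contradicts randomized ETH.

For Theorem 4, take the least $T$ with $\log^{2/3+\gamma}T\ge\log(10M^d/\varepsilon)$. Then $\log T=O(n^{3-\gamma'})$ for some $\gamma'\in(0,1)$ depending only on $\gamma$. Choose $\delta<\gamma'/12$ and simulate the learner on the crowd. Its regret is at most $\varepsilon T/10$. By Markov's inequality, it hires an $\varepsilon$-optimal set at least once with probability at least $0.9$. The simulation takes time $2^{o(N)}$, again a contradiction. ∎

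### 4.3 Discussion

**The remaining gap.** The exponent of $\log(1/\varepsilon)$ lies between $3/2$ and $2$, and we do not determine it. The construction uses about $n$ equations on about $n$ layers, each carrying about $n$ bits. The separation bound (2) costs about $n\log n$ bits of precision per layer.

**The hard crowds.** The affordable labelers are barely better than chance and have tiny, nearly equal prices. The proof does not cover crowds whose accuracies are all bounded away from $1/2$.

**Instance-dependent regret.** Theorem 4 concerns bounds that are uniform over instances and polynomial in $M$. It does not conflict with the $O(\log^2T)$ bound of [14], which is for accuracy alone and whose constant depends on gaps and grows exponentially with $M$.

## 5. CONCLUSION

Once labelers charge different prices, selecting them for a simple majority vote can be done in time quasi-polynomial in $1/\varepsilon$. Under randomized ETH, it cannot be done in time polynomial in $1/\varepsilon$. The same holds for Bernoulli knapsack. In the online problem, the lack of ground truth is compatible with polynomially decaying average regret, but under the same hypothesis a polynomial running time is not.

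## Appendices

### Proof of Theorem 1

Rounding changes the law of each $X_S$ by at most $\varepsilon$, so we work with the rounded accuracies.

Consider $s$ labelers of class $g$, with accuracies in $[a_0,a_1]=[(g-1)/J,\,g/J]$ and average $a$. Summing the inequalities $(p_i-a_0)(a_1-p_i)\ge0$ gives $\sum(p_i-a)^2\le s(a-a_0)(a_1-a)$. By Fact 1, their sum is within distance

$$\frac{a-a_0}{a}\cdot\frac{a_1-a}{1-a}\le\frac1{g(J-g+1)}$$

of $\mathrm{Bin}(s,a)$. If $a\in\{0,1\}$, the distance is zero.

Replace the part of $S$ in each class by the member of $\mathcal T_g$ with the same size and sum. This does not increase the cost. It changes the law by at most $2\sum_g1/(g(J-g+1))=O(\varepsilon)$.

Convolution does not increase $d_{TV}$. Hence, by induction, the union of the first $g$ replaced parts is within $g\varepsilon/J$ of a member of $\mathcal F_g$ that has the same size and no larger cost.

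Members of $\mathcal F_g$ of equal size are more than $\varepsilon/J$ apart. Fact 2 therefore gives $|\mathcal F_g|\le M(M+1)(1/\varepsilon)^{O(\log(1/\varepsilon))}$. Also $|\mathcal T_g|=\mathrm{poly}(M/\varepsilon)$, and each law can be computed exactly in polynomial time. This proves the time bound.

To solve the three problems, rescale $\varepsilon$ and scan $\mathcal F_J$. For the knapsack problem, use the size probabilities as accuracies and the negated profits as prices. ∎

### Proof of Theorem 2

Let $\Theta=\sum_i\theta_i$. By (1), $\Theta>\sqrt{2M\log2}>2.03$. Since each $\theta_i\le1$, the third largest $\theta_i$ is at least $0.03/M$. Put $\chi=(0.03/M)^2$.

For $i\ne j$ we have $E[L_iL_j]=\theta_i\theta_j$. By Hoeffding's inequality, with probability at least $1-1/(MT)$, all off-diagonal $K_{ij}$ have error at most

$$\xi=O\big(T^{-1/3}\sqrt{\log(MT)}\big).$$

The complementary event contributes $O(1)$ to the regret. Put $\xi'=6\xi/\chi$. If $M^2\xi'>1$, the claimed bound follows from $R(T)\le(M+1)T$. So assume $M^2\xi'\le1$.

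The pair chosen for labeler $i$ has $|K_{ab}|\ge\chi/2$, and $|K_{ia}K_{ib}-\theta_i^2K_{ab}|\le3\xi$. Hence every entry of $K$, including the diagonal, is within $\xi'$ of $\theta_i\theta_j$. Row $i$ then sums to $\theta_i\Theta\pm M\xi'$, and all entries sum to $\Theta^2\pm M^2\xi'$.

Since $\Theta>2$, each estimate has error $O(M^4\xi)$. Each estimated net value therefore has error $O(M^5\xi)$. Exploration costs $O(MT^{2/3})$, and SELECT loses $O(e^{-\sqrt{\log T}})$ per task. Adding these terms gives the regret bound. The running time is $\mathrm{poly}(|I|)\,e^{O(\log T)}$. ∎

### Proof of Lemma 1

In this proof $p$ denotes a prime and $\varphi$ is Euler's function.

**(i) An equality test.** Let $\mu=2/\delta$ and $\kappa=2^\mu+1$. Define integers $w_0,\dots,w_{2\mu}$ by

$$w(X)=\sum_iw_iX^i=(1-X)^\mu\sum_{l=0}^\mu(\kappa X)^l .$$

For $y\in\{0,1\}^{2\mu+1}$ we have $\sum_iw_iy_i=\sum_l\kappa^lD_l$, where

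$$D_l=\sum_{i=0}^\mu(-1)^i\binom\mu iy_{l+i}.$$

Since $|D_l|<\kappa$, this sum vanishes exactly when every $D_l$ does. That happens exactly when $y_i$ is a polynomial in $i$ of degree less than $\mu$. Such a polynomial takes one value at least $\mu+1$ times, so it is constant. Therefore, for every prime $p>p_{\min}:=2\mu+\sum_i|w_i|$,

$$\sum_iw_iy_i\equiv0\pmod p\iff y_0=\dots=y_{2\mu}.\tag{6}$$

**(ii) The network.** Choose $r_0$ with $\varphi(r_0)/r_0\le\delta/2$. The same inequality holds for all multiples $r$ of $r_0$.

Let $q=p^v$ be a prime power exactly dividing $n$, and let $d$ be the order of 2 modulo $p$. By lifting the exponent,

$$v=v_p(2^d-1)+v_p(r/d)=v_p(\Phi_d(2))+v_p(r/d),$$

where $\Phi_d$ is the $d$-th cyclotomic polynomial. Hence $q\le r\,3^{\varphi(d)}\le r\,3^{\varphi(r)}\le n^\delta$. If $p\le p_{\min}$, then $d$ is bounded and $q=O(r)$. So these small primes contribute only a factor $r^{O(1)}$ to $n$.

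We can therefore choose a set $\mathcal Q$ of at most $r$ prime powers exactly dividing $n$, all with $p>p_{\min}$, whose product $Q$ satisfies

$$n^{1-4\delta}\le Q\le n^{1-3\delta}.$$

Set $\Lambda=2Q$. The *nodes* are

$$\mathcal N=\{j\in\mathbb Z_n:\ j\equiv1\bmod n/Q\}\cong\prod_{q\in\mathcal Q}\mathbb Z_q .$$

Note that $\mathcal N\cap-\mathcal N=\emptyset$. For $q\in\mathcal Q$, write $m=n/q$. A *$q$-line* is a coset of $m\mathbb Z_n$. Moving along a $q$-line in $\mathcal N$ changes only the coordinate modulo $q$.

**(iii) Slots.** Let $\mathfrak a_q$ be the ideal of $\mathbb Z[\zeta]$ generated by $1-\zeta^m$. Every $q$-th root of unity is congruent to 1 modulo $\mathfrak a_q$. Since $\mathbb Z[\zeta]\cong\mathbb Z[\zeta^q][X]/(\Phi_q)$ and $\Phi_q(1)=p$,

$$\mathbb Z[\zeta]/\mathfrak a_q\cong\mathbb Z[\zeta^q]/(p).$$

The lattice $\mathcal O\cap\mathbb Z[\zeta^q]$ consists of the invariants of a group of order at most $2r$. Its rank is therefore at least

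$$\frac{\varphi(m)}{2r}\ge\frac m{2r(r+1)}\ge W:=\lfloor n^{1-2\delta}\rfloor .$$

It is spanned over $\mathbb Q$ by orbit sums of roots of unity, which satisfy $|\cdot|_*\le2r$. A lattice of rank $d$ with $d$ independent vectors of norm at most $h$ has a basis of norm at most $dh$ [3, Ch. V]. So this lattice has a basis with $|\cdot|_*\le2rn$.

If $pz$ is invariant, then so is $z$. The basis therefore stays independent modulo $p$. We obtain *slots* $e_{q,1},\dots,e_{q,W}\in\mathcal O$ with $|e_{q,h}|_*\le2rn$ that are linearly independent over $\mathbb F_p$ modulo $\mathfrak a_q$.

Elements with $|z|_*\le n^6$ can be enumerated in time $2^{O(n\log n)}$. Indeed, $nz=\sum_{t\in\mathbb Z_n}\mathrm{Tr}(z\zeta^{-t})\zeta^t$, and these traces are integers of absolute value at most $n^7$. In particular, the slots can be found greedily in this time.

**(iv) Vanishing Fourier coefficients force zero line sums.**

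*Claim A. Let $f:\mathbb Z_n\to\mathbb Z[\zeta]$ be zero modulo $\mathfrak a_q$ outside $\pm\mathcal N$, and let $\hat f(\alpha)=0$ for $1\le\alpha\le\Lambda$. Then $f$ sums to zero modulo $\mathfrak a_q$ on every $q$-line.*

Modulo $\mathfrak a_q$, the value $\zeta^j$ is constant on each $q$-line and is congruent to an $m$-th root of unity. Different lines give different roots. At most $2Q=\Lambda$ lines lie in $\pm\mathcal N$, so their sums satisfy a square homogeneous Vandermonde system.

Its determinant is a product of roots of unity and differences of distinct $m$-th roots of unity. Each such difference divides $m$, and $m$ is a unit modulo $\mathfrak a_q$. The determinant is therefore a unit, which proves the claim.

**(v) Each equality test lifts to an exact solution.**

*Claim B. Let $q\in\mathcal Q$, $j\in\mathcal N$ and $0\ne s\in m\mathbb Z_n$. There is a function $f:\mathbb Z_n\to\mathcal O$, with $|f(\cdot)|_*=O(n^2)$, such that:*

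- *$\hat f(\alpha)=0$ for $|\alpha|\le3\Lambda$;*
- *modulo $\mathfrak a_q$, $f(j+is)\equiv w_i$ for $0\le i\le2\mu$, and $f\equiv0$ elsewhere;*
- *$f\equiv0$ modulo $\mathfrak a_{q'}$ for every other $q'\in\mathcal Q$.*

Let

$$\mathcal E=\{2^a\alpha\bmod n:\ 0\le a<r,\ |\alpha|\le3\Lambda\}.$$

This set is invariant under doubling and negation. We first show that each class $\mathcal E_\tau=\{\alpha\in\mathcal E:\alpha\equiv\tau\bmod m\}$ has at most $\mu$ elements.

Suppose $2^a\alpha\equiv2^{a'}\alpha'\pmod m$, where $|\alpha|,|\alpha'|\le3\Lambda$ and $0\le a-a'\le\delta r/2$. Then $n$ divides $q(2^{a-a'}\alpha-\alpha')$. This integer has absolute value at most $12\cdot2^{\delta r/2}n^{1-2\delta}<n$, so it is zero and the two elements coincide. Since $[0,r)$ is covered by $\mu$ intervals of length $\delta r/2$, we get $|\mathcal E_\tau|\le\mu$.

Now define

$$P_\tau(X)=\sum_{i=0}^{2\mu}P_{\tau,i}X^i=(1-X)^{\mu-|\mathcal E_\tau|}\prod_{\alpha\in\mathcal E_\tau}(\zeta^{s\alpha}-X)\cdot\sum_{l=0}^\mu(\kappa X)^l .$$

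Each $\zeta^{s\alpha}$ is a $q$-th root of unity, so $P_\tau\equiv w\pmod{\mathfrak a_q}$. Put

$$f_0(j+is+qt)=\sum_{\tau\in\mathbb Z_m}P_{\tau,i}\,\zeta^{-qt\tau}\qquad(0\le i\le2\mu,\ t\in\mathbb Z_m),$$

and let $f_0=0$ elsewhere. The listed points are distinct, because $\mathbb Z_n=m\mathbb Z_n\oplus q\mathbb Z_n$ and $s$ has order at least $p>2\mu$.

Applying $\sigma$ permutes the summands by $\tau\mapsto2\tau$, and complex conjugation permutes them by $\tau\mapsto-\tau$. So $f_0$ takes values in $\mathcal O$. Also $|f_0(\cdot)|_*=O(n)$.

Summing over $t$ gives

$$\hat f_0(\alpha)=m\,\zeta^{j\alpha}\,P_{\alpha\bmod m}(\zeta^{s\alpha}),$$

which vanishes on $\mathcal E$. Modulo $\mathfrak a_q$, the value $f_0(j+is+qt)$ is $mw_i$ if $t=0$, and 0 otherwise.

Choose $0\le m'<n$ with $m\mid m'$ and $mm'\equiv1\pmod q$. Then $m'\in\mathfrak a_{q'}$ for every $q'\ne q$, and $f=m'f_0$ proves the claim.

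**(vi) Routing the formula.** Place every variable and every clause at an independent uniform node. For each occurrence of a variable in a clause, walk from the variable's node to the clause's node, correcting coordinates in a fixed order. Each nontrivial step $j\to j+s$ is a *wire* on a $q$-line. The wire carries that variable, and its *terminals* are the nodes $j+is$ for $0\le i\le2\mu$.

An occurrence uses a given $q$-line with probability at most $q/Q$. The number of wires on that line therefore has mean at most $3Nq/Q\le3n^{2-7\delta}\le QW$. Its variance is at most five times its mean, since each occurrence shares a variable or clause with at most four others.

There are at most $rQ$ lines in $\mathcal N$. By Chebyshev's inequality, with probability at least $1-5r/W$ every line has at most $2QW=\Lambda W$ wires. Similarly, with probability $1-O(1/n)$ no node receives more than $n^2$ variables and clauses. Report failure unless both events hold. On each line, assign distinct pairs (layer, slot) to the wires.

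A node *sees* the variables placed at it, the variables of clauses placed at it, and the variables carried by wires with a terminal at it. These number at most $3n^2+r\Lambda W=O(n^2)$. A *local state* is a $\{0,1\}$ assignment to them that satisfies the clauses placed at the node.

For $j\in\mathcal N$, let $\mathcal A_j$ consist of all $v\in\mathcal O^\Lambda$ with $|v_\ell|_*\le n^6$ for which some local state $y$ satisfies

$$v_\ell\equiv\sum_{\text{wires}}w_i\cdot y(\text{variable of the wire})\cdot(\text{slot of the wire})\pmod{\mathfrak a_q}\quad\text{for all }q,\ell.\tag{7}$$

The sum runs over wires of layer $\ell$ on the $q$-line through $j$ that have a terminal at $j$, and $i$ is the index of that terminal.

Set $\mathcal A_{-j}=-\mathcal A_j$ for $j\in\mathcal N$. For $j\notin\pm\mathcal N$, define $\mathcal A_j$ in the same way with right-hand side 0 in (7). Output $\mathcal A_1,\dots,\mathcal A_k$. Enumerating all vectors and local states takes time $2^{O(\Lambda n\log n+n^2)}=2^{O(n^2)}$.

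*Proof of (a).* Fix a satisfying assignment. For each wire, multiply the function of Claim B by the wire's slot and by the value of its variable. Let $F_\ell$ be the sum over the wires of layer $\ell$, and set $b_\ell(j)=F_\ell(j)-F_\ell(-j)$.

Each layer has at most $rn^2$ wires, so $|b_\ell(j)|_*=O(r^2n^5)\le n^6$. Modulo each $\mathfrak a_q$, the function $F_\ell$ is supported on $\mathcal N$, which is disjoint from $-\mathcal N$. So (7) holds and $b$ is a selection. It is $3\Lambda$-balanced by Claim B.

*Proof of (b).* Given a $\Lambda$-balanced selection, choose a witnessing local state at every node. By Claim A, the right-hand sides of (7) sum to zero on every line, in every layer. The slots are independent, so each wire separately satisfies the congruence in (6). Its terminals therefore agree on its variable.

Following the walks, the node of each clause agrees with the nodes of its variables. Giving each variable its value at its own node satisfies the formula. ∎

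### Proof of Lemma 2

We first record the form of $\mathcal L$. For an odd integer $s$,

$$\mathrm{sgn}(s)=\frac2\pi\int_0^{\pi/2}\frac{\sin(st)}{\sin t}\,dt .$$

Apply this to the vote margin $2X_S-n$, whose characteristic function is $\prod_{i\in S}(\cos t+\mathrm i\theta_i\sin t)$. With $e_a$ denoting the elementary symmetric polynomials, we get

$$2U(S)-1=\sum_{a\text{ odd}}m_a\,e_a(\theta),\qquad m_a=(-1)^{(a-1)/2}\,\frac2\pi\int_0^{\pi/2}\sin^{a-1}t\,\cos^{n-a}t\,dt .$$

Substituting $\theta_i=u+x_i$ gives

$$\mathcal L(z^a)=\sum_{l\ge0,\ a+l\text{ odd}}\binom{n-a}l\,u^l\,m_{a+l}.\tag{8}$$

Let $\|\cdot\|$ be the sum of the absolute values of the coefficients of a power series. This norm is submultiplicative. Since $|m_a|\le1$, we have $|\mathcal L(F)|\le2\|F\|$. Also $\|P^*-1\|\le2n\eta$. Hence $\psi(x)=O(\eta)$ for $|x|\le\eta$.

We have $\rho_1=1$, and for odd $s$,

$$\rho_{s+1}=\rho_s,\qquad\rho_{s+2}=\rho_s+d_s,\qquad d_{s+2}=d_s\,\frac{s+2}{s+3}.$$

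Thus $1/(2n+2)\le\beta\le1/4$, which gives the stated range of prices.

Consider the function $\rho_s-\beta s$. Over odd $s$, its increments $d_s-2\beta$ are decreasing. The increments just before and just after $n$ are $\pm(d_{n-2}-d_n)/2$, of absolute value at least $1/(2n^2)$. An even $s\ge2$ is worse than $s-1$ by $\beta$, and $s=0$ is worse than $s=1$ by $1-\beta$. So the function is maximized at $s=n$, with margin at least $1/(2n^2)$.

Let $|S|=s<n^3$. The Fourier coefficients of the sign of the vote margin are at most 1 in absolute value, and each linear coefficient equals $\rho_s/s$. Therefore

$$2V(S)-1=u(\rho_s-\beta s)+O(n^6u^2).$$

This also holds for the reference set, and the claim follows for these sizes.

For $s\ge n^3$, Pinsker's inequality against uniform votes gives $2U(S)-1\le2u\sqrt s$. Since $2C(S)\ge su/(3n)$, we get $V(S)\le1/2=V(\emptyset)$. The empty set was covered above. ∎

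### Proof of Lemma 3

**The quadratic term.** Let

$$D_a=\sum_{i\in S}x_i^a-\sum_i(x_i^*)^a,\qquad h(z)=\sum_{a=1}^n(-1)^{a-1}D_a\frac{z^a}a .$$

Then $\|h\|\le4n\eta$, and $\prod_{i\in S}(1+x_iz)\equiv P^*e^h\pmod{z^{n+1}}$. Expand $e^h$ in (4). The linear term is

$$\mathcal L(P^*h)=\sum_{i\in S}\psi(x_i)-\sum_i\psi(x_i^*),$$

which the prices (5) cancel exactly. Thus

$$2(V(S)-V_0)=\tfrac12\mathcal L(h^2)+O(n\eta\|h\|^2).\tag{9}$$

**Its sign on odd polynomials.** For even $a\le n-1$, formula (8) gives

$$\mathcal L(z^a)=u(n-a)m_{a+1}+O(n^3u^3)=\frac{2u(n+1)}\pi\int_0^{\pi/2}(\mathrm i\tan t)^a\cos^{n+1}t\,dt+O(n^3u^3).$$

The second equality uses the reduction formula

$$(n-a)\int_0^{\pi/2}\sin^at\,\cos^{n-a-1}t\,dt=(n+1)\int_0^{\pi/2}\sin^at\,\cos^{n-a+1}t\,dt .$$

Let $g$ be a real odd polynomial of degree at most $k$. Then $g^2$ is even, of degree at most $n-1$, and $g(\mathrm i\tau)^2=-|g(\mathrm i\tau)|^2$ for real $\tau$. Restricting the integral to $t\le\pi/4$ and substituting $\tau=\tan t$ gives

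$$\mathcal L(g^2)\le-u\,2^{-O(n)}\int_0^1|g(\mathrm i\tau)|^2\,d\tau+O(n^3u^3)\|g\|^2 .$$

The integral is at least $2^{-O(n)}\|g\|^2$. This follows by expanding in Legendre polynomials on $[0,1]$, whose coefficient norms are at most $6^l$ in degree $l$. Since $u=n^{-n}$, we conclude that

$$\mathcal L(g^2)\le-10u^2\|g\|^2.\tag{10}$$

**From cosines to powers.** The function $\cos^a\vartheta$ is a convex combination of the functions $\cos(\alpha\vartheta)$ with $0\le\alpha\le a$ and $\alpha\equiv a\pmod2$. The weight on $\alpha=a$ is $2^{1-a}$. So $D_a/\eta^a$ is the same combination of the $\Delta_\alpha$, where $\Delta_0=0$.

Let $g$ be the part of $h$ with good indices. We have three estimates:

- Every $|D_a|$ is at most $\max(G,H)$. Hence $\|h\|\le n\max(G,H)$.
- For bad $a$, $|D_a|\le\max(H,\eta^2G)$. Hence $\|h-g\|\le n\max(H,\eta^2G)$.
- At a good index $a$ attaining $G$, $|D_a|\ge(2^{1-a}-\eta^2)G$. Hence $\|g\|\ge2^{-n}G$.

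By (9), $|V(S)-V_0|\le\|h\|^2$, which gives the first claim.

If $H\le\eta^{1/2}G$, then $\|h-g\|\le\eta^{1/4}\|g\|$. It follows that $\mathcal L(h^2)=\mathcal L(g^2)+O(u^{25}\|g\|^2)$. By (9) and (10),

$$V(S)-V_0\le-u^2\|g\|^2\le-u^24^{-n}G^2\le-\eta G^2 .\qquad∎$$

### Proof of Lemma 4

Every angle of type $j$ is within $2n^6\lambda$ of $2\pi j/n$.

**Case 1: $S$ does not encode a selection.** Let $\nu_j$ be the number of labelers of type $j$ in $S$ minus the number in the reference set. Then $\nu\ne0$ and $\sum_j\nu_j=0$. For $\alpha\le n$,

$$\Delta_\alpha=y_\alpha+O(n^8\lambda),\qquad y_\alpha=\sum_{j=0}^k\nu_j\cos(2\pi j\alpha/n).$$

The $k+1$ numbers $\cos(2\pi j/n)$ are distinct, and the Chebyshev polynomials of degrees $0,\dots,k$ form a basis. Since $y_0=0$, there is a least $\alpha_0\in\{1,\dots,k\}$ with $y_{\alpha_0}\ne0$. It is odd, because $2y_{2\alpha}=\sigma(2y_\alpha)$.

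Applying (2) to $2y_{\alpha_0}$ gives $G\ge\eta^{\alpha_0+1/10}\ge\lambda$. Indices below $\alpha_0$ contribute $O(n^8\lambda)\le\eta^{k+1}$ to $H$. Indices above $\alpha_0$ contribute at most $2n\eta^{\alpha_0+1}$. Hence $H\le\eta^{1/2}G$, and (b) holds in this case.

**Case 2: $S$ encodes a selection $b$.** We have $\hat b_\ell(\alpha)=2\mathrm i\sum_{j=1}^kb_\ell(j)\sin(2\pi j\alpha/n)$. Taylor's formula therefore gives

$$\Delta_\alpha=-\frac{\alpha\lambda}{2\mathrm i}\sum_{\ell<\Lambda}\eta^\ell\,\hat b_\ell(\alpha)+O(n^{15}\lambda^2).$$

Let $\ell(\alpha)$ be the first layer with $\hat b_\ell(\alpha)\ne0$, or $\infty$ if there is none. Since $|\hat b_\ell(\alpha)|_*\le n^7$, bound (2) shows that this layer dominates the sum. Writing $t(\alpha)=\alpha+\ell(\alpha)$, we obtain

$$\lambda\big(\eta^{t(\alpha)+1/10}-\eta^{n-1}\big)\le\eta^\alpha|\Delta_\alpha|\le\lambda\big(\eta^{t(\alpha)-1/10}+\eta^{n-1}\big).\tag{11}$$

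If $b$ is $3\Lambda$-balanced, then $t(\alpha)\ge3\Lambda+1$ for every $\alpha$. Since $\Lambda=o(n)$, (11) proves (a).

Suppose instead that $b$ is not $\Lambda$-balanced. Then $t_0:=\min_\alpha t(\alpha)\le2\Lambda<k$. By (3), $\ell(2\alpha)=\ell(\alpha)$, so $t(2\alpha)>t(\alpha)$. Thus no even index attains the minimum. No index above $k$ attains it either. So a good index attains $t_0$, and every bad index has $t(\alpha)\ge t_0+1$. By (11),

$$G\ge\lambda\eta^{t_0+1/5},\qquad H\le\lambda\eta^{t_0+4/5}.$$

These two bounds give (b). ∎
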